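# Adding Cardinality Constraints to Packing Dynamic Programs by Repeated Squaring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packing problem asks for a most profitable member of a downward closed family of subsets of $n$ items. Suppose that it is solved exactly by a packing dynamic program (DP) with running time $T$, whose states and choices do not depend on the profits. Armbruster, Grandoni, Tinguely, and Wiese showed that one can then impose $M$ additional cardinality constraints and still compute a $(1+\varepsilon)$-approximation in time $(\log(Mn)/\varepsilon)^{O(M)}(nT)^{O(1)}$. Their algorithm is based on randomized counters.

We give a short, self-contained proof of this theorem, with a deterministic algorithm. We keep a list of partial solutions for each *pair* of subproblems and apply one update rule $O(\log^2 n)$ times. With so few rounds, ordinary geometric trimming of the lists is accurate enough. The proof uses no concentration inequality, and it treats branching and non-branching DPs alike.

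## 1 Introduction

An instance of a packing problem Pack consists of a set $I$ of $n$ items with profits $p(i)\in\mathbb N$ and an implicitly given family $\mathcal F$ of *feasible* subsets of $I$. The family is *downward closed*: subsets of feasible sets are feasible. One seeks a set $S\in\mathcal F$ that maximizes $p(S):=\sum_{i\in S}p(i)$. A standard tool for such problems is a *packing DP*, in which each state offers several choices, and each choice collects some items and passes to one or more smaller states (see Section 2). The textbook DP for Knapsack is an example. Its states are pairs of an item and a residual capacity, and its choices are to take or to skip the item.

Now suppose that we are also given $M$ *cardinality constraints*. Constraint $h$ consists of a set $I_h\subseteq I$ and an integer budget $b_h$, and it requires that the *load* $a_h(S):=|S\cap I_h|$ be at most $b_h$. The sets $I_h$ may intersect arbitrarily. We call the resulting problem $\text{Pack}^+_C$, and we write $\mathsf{OPT}^+$ for an optimal solution and $\mathsf{opt}^+$ for its profit.

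Storing all loads in the states of the DP solves $\text{Pack}^+_C$ with an overhead of $n^{O(M)}$. The main theorem of Armbruster, Grandoni, Tinguely, and Wiese [2, Theorem 1.1] reduces the overhead per constraint to a polylogarithmic factor, at the price of a factor $1+\varepsilon$ in the profit. They point out that simply rounding to powers of $1+\delta$ fails, since the errors can build up over $\Omega(n)$ steps of the DP, and they develop randomized counters instead. This suggests the following question:

*Can every packing DP be evaluated in so few rounds that simple rounding suffices?*

**1.1 Our Results** We show that the answer is yes. This yields the main theorem of [2] for the same class of DPs, with the same approximation ratio and running time bound, and without randomization. Throughout, $n\ge2$, $M\ge 1$, and $\tilde n$ is the bit length of the input.

**Theorem 1.1.** *Suppose that* Pack *has an exact packing DP, as defined in Section 2, with running time $T(\tilde n)$. For every $\varepsilon\in(0,1/2]$, one can deterministically compute a feasible solution of $\text{Pack}^+_C$ with profit at least $\mathsf{opt}^+/(1+\varepsilon)$ in time $(\log(Mn)/\varepsilon)^{O(M)}(nT(\tilde n))^{O(1)}$.*

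If $T$ is a polynomial, this is a PTAS for $M=O(\log n/\log\log n)$. The paper [2] also contains sharper bounds for unary (non-branching) DPs, extensions to general budget constraints, and hardness results. We do not treat those here.

**1.2 Our Techniques** Consider first the DP for Knapsack, where a solution is a path of $n$ steps through the states. For each pair of states $(s,t)$ we keep a list of the item sets that can be collected on the way from $s$ to $t$. In one round we combine the lists of $(s,u)$ and $(u,t)$ for all $u$, as when squaring a matrix. After $\lceil\log n\rceil$ rounds all paths are covered. To keep the lists short we *trim* them after each round: we group the sets by their loads, rounded to powers of $1+\delta$, and keep a most profitable set of each group. The loads are distorted by a factor $1+\delta$ per round rather than per step, so $1/\delta$ can be polylogarithmic.

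*Branching DPs.* In general a solution is a tree. We follow the path that always enters the subtree with more items. Each subtree hanging off this path has at most half of the items. Once these subtrees have been computed, they are just steps of a path, and squaring applies again. Hence $O(\log^2 n)$ rounds suffice.

*Meeting the budgets.* Trimming may increase the loads slightly. We therefore compare with a near-optimal subset of $\mathsf{OPT}^+$ that leaves enough room. This subset appears only in the analysis.

For comparison, the approach of [2] rounds the profits, builds a DP with random transitions, optimizes its expected profit, samples a solution, and repairs the sample by random deletions. Concentration bounds are needed both for the profit and for the violation of the budgets. Branching DPs further require counters on logarithmically many scales. None of these steps is needed here.

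**1.3 Other related work** Our ingredients are classical, and our contribution is to show that together they prove Theorem 1.1. Depth reduction via pairs of gates goes back to Valiant, Skyum, Berkowitz, and Rackoff [9]. Our update rule is a variant of the circuit evaluation by repeated matrix multiplication of Miller, Ramachandran, and Kaltofen [6], and we analyze it with heavy paths [8]. Trimming is standard in approximation schemes [4] and in the construction of approximate Pareto sets [7].

Two works are particularly close. Lampis [5] observed that deterministic rounding to powers of $1+\delta$ suffices for DPs over balanced tree decompositions, and he used randomized rounding when the decomposition cannot be balanced. Bamas, Li, and Rohwedder [3] balance general additive DPs with tree separators and then round a linear program. They handle polynomially many constraints, but violate them by a factor of roughly $n^{\varepsilon}\operatorname{polylog} n$ in polynomial time. Our description (2.2) of the solutions of a DP follows theirs. Finally, Lemmas 2.1 and 3.3 below are counterparts of Lemmas 3.3 and 3.5 of [2]. We prove everything that we use.

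## 2 Packing Dynamic Programs and Their Solutions

We use the model of [2]. We write $[k]:=\{1,\dots,k\}$, and $\log$ has base 2.

A *packing DP* constructs a partially ordered set of *states*, including a *root* $r$ and some *base states*. Each non-base state $s$ has a nonempty set $CH(s)$ of *choices*. A choice $c\in CH(s)$ consists of a set $I(c)\subseteq I$ and states $s_{c,1},\dots,s_{c,d(c)}$ that are smaller than $s$. Like $\mathcal F$, the states and choices do not depend on the profits. The DP sets $\mathsf{opt}(s):=0$ for base states, and otherwise

$$\mathsf{opt}(s):=\max_{c\in CH(s)}\Big\{p(I(c))+\sum_{j=1}^{d(c)}\mathsf{opt}(s_{c,j})\Big\}.\tag{2.1}$$

It is *exact* if $\mathsf{opt}(r)=\max_{S\in\mathcal F}p(S)$, whatever the profits are. Its running time $T:=T(\tilde n)$ includes reading the input and listing the states and choices.

A priori, a DP might collect an item twice, so we start with multisets of items. We write $A+B$ for the sum of two multisets, and we extend $p$ and $a_h$ additively. For families of multisets, let $\mathcal A+\mathcal B:=\{A+B: A\in\mathcal A,\ B\in\mathcal B\}$. Let $D(s)$ be the family of multisets that can be collected from state $s$ if skipping items is allowed. That is, $D(s):=\{\emptyset\}$ for base states, and otherwise

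$$D(s):=\bigcup_{c\in CH(s)}\Big(\sum_{i\in I(c)}\{\emptyset,\{i\}\}+\sum_{j=1}^{d(c)}D(s_{c,j})\Big).\tag{2.2}$$

**Lemma 2.1.** *For an exact packing DP, $D(r)=\mathcal F$.*

*Proof.* By induction along the order of the states, $D(s)$ is finite and closed under taking sub-multisets, and $\mathsf{opt}(s)=\max_{A\in D(s)}p(A)$. Hence
$$\max_{A\in D(r)}p(A)=\max_{S\in\mathcal F}p(S)$$
for all positive integer profits. By scaling and continuity, this holds for all nonnegative profits. Taking for $p$ the indicator of a single item shows that no member of $D(r)$ contains an item twice. So both $D(r)$ and $\mathcal F$ are downward closed families of sets. Such a family contains a set $S$ if and only if its maximum profit under the indicator of $S$ equals $|S|$. Thus the two families coincide. ∎

Writing (2.2) with binary operations gives an acyclic circuit with $O(nT)$ gates. Each *input gate* holds $\{\emptyset\}$ or $\{\emptyset,\{i\}\}$ for some item $i$. Every other gate applies $\cup$ or $+$ to its two *children*. We identify each state with the gate that computes its family, and we write $D(s)$ for the family computed at any gate $s$. Every gate counts as its own descendant. Let $G$ be the set of descendants of $r$.

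All these families contain $\emptyset$. Therefore

$$D(t)\subseteq D(s)\quad\text{whenever $t$ is a descendant of $s$.}\tag{2.3}$$

In particular, $D(s)\subseteq\mathcal F$ for all $s\in G$. We write $s\to(t,u)$ if some descendant of $s$ is a $+$-gate with children $t$ and $u$, in either order.

**Lemma 2.2.** *For every $s\in G$ the following holds.*

*(P1) If $s\to(t,u)$, then $D(t)+D(u)\subseteq D(s)$.*

*(P2) If $A\in D(s)$ and $|A|\ge2$, then there are gates $t,u$ with $s\to(t,u)$ and sets $A'\in D(t)$ and $A''\in D(u)$ such that $A=A'+A''$ and $1\le|A''|\le|A|/2$.*

*(P3) We have $\{i\}\in D(s)$ if and only if some descendant of $s$ is an input gate holding $\{\emptyset,\{i\}\}$.*

*Proof.* Property (P1) and the "if" part of (P3) follow from (2.3). For the rest, let $A\in D(s)$ be nonempty. Starting at $s$, move to a child whose family contains $A$ for as long as possible. This walk cannot stop at a $\cup$-gate. If it stops at an input gate, then $A=\{i\}$ and the gate holds $\{\emptyset,\{i\}\}$. If it stops at a $+$-gate, then $A$ is the sum of two sets, one from each child. Neither of them equals $A$, so both are nonempty and $|A|\geq 2$. We let $A''$ be the smaller one. ∎

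In particular, graph search finds the relation $\to$ and all sets of size at most one in each $D(s)$ in time $(nT)^{O(1)}$.

## 3 Algorithm for General DPs and Cardinality Constraints

We first describe a slow procedure that lists all of $\mathcal F$ in few rounds. Then we speed it up by trimming, and finally we show that a good feasible solution survives. Let $\lambda:=\lceil\log n\rceil$. The number of rounds is $K:=\lambda(\lambda+1)$.

**3.1 A Slow Exact Algorithm with Few Rounds** We introduce a symbol $\bot$ with $D(\bot):=\{\emptyset\}$. A *table* $X$ has an entry $X(s,t)$, which is a family of multisets, for each $s\in G$ and $t\in G\cup\{\bot\}$. Intuitively, $X(s,t)$ holds solutions for $s$ in which a solution for $t$ is still missing, and $t=\bot$ means that nothing is missing.

Initially, $X_0(s,\bot):=\{A\in D(s):|A|\le1\}$, and all other entries are empty families. Then $X_{k+1}:=\Phi(X_k)$, where

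$$\Phi(X)(s,t):=X(s,t)\ \cup\bigcup_{u:\ s\to(t,u)}X(u,\bot)\ \cup\ \bigcup_{u\in G}\big(X(s,u)+X(u,t)\big).\tag{3.1}$$

The first term ensures that the entries only grow. The second turns a finished solution for $u$ into a step from $s$ to $t$. The third is the squaring.

**Lemma 3.1.** *All entries of all tables $X_k$ are subfamilies of $\mathcal F$, and $X_K(r,\bot)=\mathcal F$.*

*Proof.* We first check that $X_k(s,t)+D(t)\subseteq D(s)$ for all $k,s,t$. This is clear for $k=0$, and each term of (3.1) preserves it. For the second term, use $X_k(u,\bot)\subseteq D(u)$ and (P1). For the third,
$$X_k(s,u)+X_k(u,t)+D(t)\subseteq X_k(s,u)+D(u)\subseteq D(s).$$
Since $\emptyset\in D(t)$, it follows that $X_k(s,t)\subseteq D(s)\subseteq\mathcal F$.

By Lemma 2.1, it remains to prove the following claim and to apply it with $s=r$ and $\ell=\lambda$:

*If $s\in G$, $A\in D(s)$, and $|A|\le2^\ell$, then $A\in X_{\ell(\lambda+1)}(s,\bot)$.*

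We use induction on $\ell$. Sets of size at most one are present from the start, which also settles $\ell=0$. Assume the claim for $\ell$, put $k:=\ell(\lambda+1)$, and let $A\in D(s)$ with $2\le|A|\le2^{\ell+1}$. Apply (P2) to $A$, then to the larger part $A'$, and so on, until a single item remains. This yields a partition $A=A_1+\dots+A_m$ into $m\le n$ nonempty sets, together with gates $s=s_0,s_1,\dots,s_{m-1}$ and $u_1,\dots,u_{m-1}$, such that $A_m\in D(s_{m-1})$ is a singleton and
$$s_{j-1}\to(s_j,u_j),\qquad A_j\in D(u_j),\qquad |A_j|\le2^\ell\qquad\text{for all }j\in[m-1].$$
Setting $s_m:=\bot$, we obtain
$$A_j\in X_{k+1}(s_{j-1},s_j)\qquad\text{for all }j\in[m].$$
Indeed, for $j<m$ the induction hypothesis gives $A_j\in X_k(u_j,\bot)$, so the second term of (3.1) applies. For $j=m$, the singleton $A_m$ already lies in $X_0(s_{m-1},\bot)$.

Thus $A$ is the sum of a chain of $m$ pieces leading from $s$ to $\bot$. In the next round, the third term of (3.1) merges consecutive pieces in pairs, and the first term keeps an unpaired last piece. This leaves a chain of $\lceil m/2\rceil$ pieces. Since $m\le2^\lambda$, a single piece remains after $\lambda$ such rounds. Hence $A\in X_{k+1+\lambda}(s,\bot)$, as required. ∎

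**3.2 A Fast Approximate Algorithm** Let $\delta\in(0,1)$ be a parameter that we fix below. The *type* of a set $A$ is the vector $(\lfloor\log_{1+\delta}a_h(A)\rfloor)_{h\in[M]}$, where a load of $0$ gives the coordinate $-\infty$. To *trim* a table means to keep, in each entry, only one most profitable set of each type that occurs there. Our algorithm is the following.

1. Set $L_0:=X_0$.
2. For $k=0,\dots,K-1$, compute $\Phi(L_k)$ and trim it to obtain $L_{k+1}$.
3. Among the sets in $L_K(r,\bot)$ that satisfy all cardinality constraints, output a most profitable one.

We say that $B$ *$\alpha$-dominates* $A$ if $p(B)\ge p(A)$ and $a_h(B)\le\alpha\cdot a_h(A)$ for all $h\in[M]$.

**Lemma 3.2.** *For all $k,s,t$ we have $L_k(s,t)\subseteq X_k(s,t)$, and each set in $X_k(s,t)$ is $(1+\delta)^k$-dominated by a set in $L_k(s,t)$.*

*Proof.* We use induction on $k$. The case $k=0$ is trivial. The inclusion is preserved because $\Phi$ is monotone and trimming only removes sets.

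Profits and loads are additive. So if $B$ and $B'$ $\alpha$-dominate $A$ and $A'$, respectively, then $B+B'$ $\alpha$-dominates $A+A'$. Applying the induction hypothesis to each term of (3.1), we see that each set in $X_{k+1}(s,t)$ is $(1+\delta)^k$-dominated by some $B\in\Phi(L_k)(s,t)$. Trimming keeps a set that has the same type as $B$ and at least its profit. This set $(1+\delta)$-dominates $B$. ∎

**3.3 Meeting the Budgets Exactly** Let $q:=\lceil\frac4\varepsilon\ln\frac{4M}{\varepsilon}\rceil$. We show that some near-optimal solution can tolerate an increase of its loads by a factor $1+1/q$. Since loads are integers, we may round down, and so small budgets need no separate treatment.

**Lemma 3.3.** *There is a set $R\in\mathcal F$ with $p(R)\ge(1-\varepsilon/2)\,\mathsf{opt}^+$ and $\lfloor(1+1/q)\,a_h(R)\rfloor\le b_h$ for all $h\in[M]$.*

*Proof.* For each $h$, let $x_h:=a_h(\mathsf{OPT}^+)$ and fix $\lfloor x_h/q\rfloor$ disjoint *blocks* of $q$ items in $\mathsf{OPT}^+\cap I_h$. Mark each item independently with probability $\varepsilon/4$. Delete from $\mathsf{OPT}^+$ all marked items, and also all items of every block that contains no marked item.

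An item lies in at most $M$ blocks, so it is deleted with probability at most
$$\varepsilon/4+M(1-\varepsilon/4)^q\le\varepsilon/4+Me^{-\varepsilon q/4}\le\varepsilon/2.$$
Hence for some outcome the remaining set $R$ has profit at least $(1-\varepsilon/2)\,\mathsf{opt}^+$. It lies in $\mathcal F$, since $\mathcal F$ is downward closed.

In every outcome each block loses an item, so $a_h(R)\le x_h-\lfloor x_h/q\rfloor$. Therefore
$$\lfloor(1+1/q)\,a_h(R)\rfloor=a_h(R)+\lfloor a_h(R)/q\rfloor\le a_h(R)+\lfloor x_h/q\rfloor\le x_h\le b_h.\qquad∎$$

*Proof of Theorem 1.1.* We run the algorithm with $\delta:=1/(2qK)$, so that $(1+\delta)^K\le e^{1/(2q)}\le1+1/q$.

Let $R$ be the set from Lemma 3.3. By Lemma 3.1, $R\in X_K(r,\bot)$. By Lemma 3.2, some $B\in L_K(r,\bot)$ $(1+1/q)$-dominates $R$. As loads are integers, $a_h(B)\le\lfloor(1+1/q)\,a_h(R)\rfloor\le b_h$ for all $h$. So $B$ is a candidate in step 3, and the output has profit at least
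$$p(B)\ge p(R)\ge(1-\varepsilon/2)\,\mathsf{opt}^+\ge\mathsf{opt}^+/(1+\varepsilon).$$
The output lies in $L_K(r,\bot)\subseteq X_K(r,\bot)=\mathcal F$, and it satisfies the cardinality constraints by step 3.

It remains to bound the running time. By Lemmas 3.1 and 3.2, every multiset that the algorithm forms lies in $\mathcal F$, so its loads are in $\{0,\dots,n\}$. Hence each coordinate of a type takes at most
$$\tau:=2+\log_{1+\delta}n=O(qK\log n)=O\big(\varepsilon^{-1}\log(M/\varepsilon)\log^3n\big)$$
values. An entry has at most $n+1$ sets initially and at most $\tau^M$ sets after trimming. Each of the $K$ rounds therefore forms $O(|G|^3(\tau^M+n)^2)$ sets. Forming them and sorting them by type and profit takes time $(MnT/\varepsilon)^{O(1)}$ per set. Since $|G|=O(nT)$ and $M\le2^M$, the total running time is
$$\tau^{2M}(MnT/\varepsilon)^{O(1)}\le(\log(Mn)/\varepsilon)^{O(M)}(nT)^{O(1)}.\qquad∎$$
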